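\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\BM}{\mathsf{B}}
\newcommand{\LT}{\mathsf{L}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{The traveling salesman on a ring with site disorder:\\ winding numbers and a universal scaling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite temperature traveling salesman problem through $N$ quenched sites on a ring, at the low temperatures where a step has length of order $N^{-1/2}$. The sites may be drawn from any positive Lipschitz density. The cost of a step may be any power $|x|^q$ with $q\ge1$, or a more general monotone confining potential. We prove that the tour converges to a Brownian loop conditioned to have local time proportional to the density of sites. The limiting probability that it winds $w$ times is proportional to $e^{-Rw^2/2}\sinh(Rw)/w$, where $R$ is an explicit resistance. The annealed approximation, which Dean, Lancaster and Majumdar found to be exact on the uniform ring at fixed temperature, therefore fails in this window. For large $R$ it predicts a tour that does not wind, whereas the quenched tour winds once. The proof combines a local form of their saddle point equation with a renormalization of the tour as an electrical network.
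\end{abstract}

\maketitle

\section{Introduction}

An optimization problem becomes a problem of statistical mechanics once its cost is read as an energy. For the traveling salesman problem (TSP) this program is most advanced when the distances are independent random variables \cite{MP,Was}. When the cities are random points, the distances are correlated and much less is known. Dean, Lancaster and Majumdar \cite{DLM} treated this site disorder for $N\to\infty$ at fixed inverse temperature $\beta$. They argued that quenched sites of density $p$ can be traded for annealed sites in a chemical potential, which is determined by
\begin{equation}
s(x)=\int dy\;\frac{p(y)\,e^{-\beta V(x-y)}}{s(y)} .\label{DLM}
\end{equation}
Here $V$ is the cost of a step.

On a uniform ring $s$ is constant, and they concluded that the annealed approximation is exact there. This gave the variance of the winding number $W$ of the tour, which for $V(x)=|x|$ behaves as $2N/\beta^2$ at large $\beta$. Such a description cannot last down to zero temperature, because the shortest tour goes round the ring once. The predicted variance is of order one when $\beta\sim\sqrt N$, where a random walk of $N$ steps only just covers the ring. At this scale the obligation to visit every site acts on the shape of the whole tour. We determine that shape.

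Let $N$ sites be given on the ring $\mathbb R/\mathbb Z$. A tour is an ordering $y_0,\dots,y_{N-1},y_N=y_0$ of the sites, where $y_0$ is the first site to the right of the origin. Its probability is proportional to
\begin{equation}
\prod_{i=0}^{N-1}\omega(y_i,y_{i+1}),\qquad \omega(x,y)=e^{-U(d(x,y)/\sigma)},
\end{equation}
where $d$ is the distance on the ring and $\sigma=\sigma_N$ is the thermal step length. As in \cite{DLM}, each step follows the shorter arc. Lift the tour to $\mathbb R$ and let $X_N(t)$, $0\le t\le1$, be its position after $Nt$ steps, linearly interpolated. Thus $W=X_N(1)-X_N(0)$. We make two assumptions, in which $c,C$ are positive constants.

\smallskip
\noindent{\bf (U)} The function $U$ is even and is nondecreasing on $[0,\infty)$, and $e^{-U}$ is a probability density of variance one. Moreover $U(x)\ge c|x|-C$ and $|U(x)-U(y)|\le C(1+|x|+|y|)^C|x-y|$.

\smallskip
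\noindent{\bf (S)} There is a strictly positive Lipschitz probability density $p$ such that every arc $I$ of length at most $N^{-1/2}$ contains $N\int_Ip+O(N^{2/5})$ sites, uniformly in $I$.

\smallskip
After rescaling, (U) covers $V(x)=|x|^q$ for all $q\ge1$, and so includes both the TSP and the Rouse polymer. By the Chernoff bound, (S) holds for almost every sequence of independent sites of density $p$. It also holds for equally spaced sites.

To describe the limit, let $\ell$ be a positive continuous function on the ring. Let $\BM$ be a standard Brownian motion started at $0$. Run it until the time $\tau$ at which the local time (occupation density) of $\BM$ mod $1$ at the origin exceeds $\ell(0)$. Let $\LT(x)$ be the local time at the point $x$ of the ring at that moment. Define
\begin{equation}
\rho(I)=\int_I\frac{dx}{\ell(x)},\qquad R=\int_0^1\frac{dx}{\ell(x)},\qquad
\pi_R(w)\;\propto\; e^{-Rw^2/2}\,\frac{\sinh (Rw)}{w}\quad(w\in\mathbb Z),\label{law}
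\end{equation}
where the last fraction equals $R$ at $w=0$ and $\pi_R$ is normalized.

\begin{theorem}\label{main}
(i) For every positive continuous $\ell$, the law of $(\BM_{\tau t})_{0\le t\le1}$ conditioned on $\sup|\LT-\ell|<\epsilon$ converges weakly in $C[0,1]$, as $\epsilon\to0$, to a law $Q_\ell$. Under $Q_\ell$ the final value has law $\pi_R$.

(ii) Assume (U) and (S), and let $N\sigma^2\to T\in(0,\infty)$. Then $X_N$ converges in law in $C[0,1]$ to $Q_\ell$ with $\ell=Tp$. In particular $P(W=w)\to\pi_R(w)$, with $R=T^{-1}\int_0^1dx/p(x)$.
\end{theorem}

No average over the sites is taken, and the potential enters only through the variance of a step. For uniform sites, the TSP at $\beta=b\sqrt N$ has $R=b^2/2$, and the polymer $V(x)=x^2$ at $\beta=bN$ has $R=2b$.

For uniform sites the annealed tour is a random walk bridge. By the local limit theorem its winding law tends to one proportional to $e^{-Rw^2/2}$, so the factor $\sinh(Rw)/w$ is the effect of quenching. As $R\to0$ the variance of $\pi_R$ is asymptotic to $1/R$, which matches the value $2N/\beta^2$ of \cite{DLM}. As $R\to\infty$ the annealed law concentrates on $w=0$, while $\pi_R$ concentrates on $w=\pm1$, with remaining mass asymptotic to $Re^{-R/2}$.

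Earlier exact results on the one dimensional random TSP concern its ground states \cite{CDMV,CV}. At positive temperature more is known about permutations that are not required to form a single cycle. Mukherjee \cite{Muk} proved the variational formula corresponding to Eq.~(\ref{DLM}), and Fyodorov and Muirhead \cite{FM} studied the size of the displacements. For two Mallows models, Gladkich and Peled \cite{GP} and Zhong \cite{Zh} showed that cycles become macroscopic when displacements reach $\sqrt N$ lattice spacings. We know of no earlier scaling limit for the tour. On the line, Brownian motion conditioned on its local time was constructed by Warren and Yor \cite{WY} and by Aldous \cite{Al}; see also Lupu, Sabot and Tarr\`es \cite{LST}. Part (i) is a version of their object on the ring. Our main result is part (ii).

Several known ideas enter the proof. We split the step weight in the manner of Nummelin \cite{Nu}. This makes pieces of the tour exchangeable in the sense of Diaconis and Freedman \cite{DF}. Removing a point of exchange then acts as a random star--mesh transformation, as in the elimination algorithm of Kyng and Sachdeva \cite{KS}. No exchange of pieces alters the parity of $W$. To compare the two parities we cut the tour and carry one end round the ring, as the worm algorithm does \cite{PS}.

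In Section II we construct $Q_\ell$ and prove part (i). Section III proves part (ii) conditionally on the parity of $W$, and Section IV determines the law of the parity.

\section{The annealed problem and its conditioning}

\subsection{General formalism}

Cut a random walk at its visits to a vertex $v$. This gives an initial piece, some loops and a final piece. We call the walk \emph{shuffled at $v$} if, given these pieces with the order and orientations of the loops forgotten, the order is uniform and the orientations are independent and fair.

The \emph{trace} on a set $\mathcal V$ of vertices is the sequence of visits to $\mathcal V$, with immediate repetitions deleted. We also view it as an undirected multigraph, with one edge for each transition. Let $\NN(u,v)$ be the number of edges of the trace on $\{u,v\}$. Let $\phi_v$ be the fraction of all visits to $v$ made so far, as a function of time.

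Suppose that $v\in\mathcal V$ and that $k$ loops at $v$ visit $\mathcal V\setminus\{v\}$. Together with the initial and final pieces, these loops have $2k+2$ \emph{ends} at $v$. All but at most two of them belong to edges of the trace. Removing $v$ from $\mathcal V$ joins the ends in pairs.

\begin{lemma}\label{shuffle}
Let the walk be shuffled at $v$.

(a) Given the pieces, and if $k\ge1$, two specified ends are joined with probability at most $1/(2k)$.

(b) Given the pieces, take disjoint classes of $e_1$ and $e_2$ ends. Put $\mu=e_1e_2/(2k+2)$ and let $t\ge1$. Then $\mu+O(\sqrt{\mu t}+t)$ pairs join the two classes, except with probability $O((k+1)e^{-t})$.

(c) If the walk is also shuffled at $u$, then $E[\sup|\phi_u-\phi_v|;\ \NN(u,v)\ge n]=O(n^{-1/2})$. The same bound compares $\phi_v$ with its analogue for the trace on $\mathcal V$, on the event that $v$ has degree at least $n$ in that trace.
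\end{lemma}

\begin{proof}
Each end has $2k$ equally likely partners, which gives (a).

The pairing is a uniform perfect matching conditioned on an event of probability $2^kk!/(2k+1)!!\ge1/(2k+1)$. A uniform matching is obtained by splitting the ends into two random halves and choosing a random bijection between them. The counts at both stages are hypergeometric, so the Chernoff bound gives (b).

For (c), order the loops by independent uniform labels. The empirical distribution function of $n$ labels is within $O(n^{-1/2})$ of the identity, in expected supremum norm. Hence $\phi_v$ is this close to the used fraction of any specified class of at least $cn$ loops. The loops that visit $\mathcal V\setminus\{v\}$ give the second claim. For the first, take the loops at $v$ that visit $u$ and the loops at $u$ that visit $v$. At every time, the numbers used of these two kinds differ by $O(1)$.
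\end{proof}

In (b) we may replace $2k+2$ by the degree of $v$, since this changes $\mu$ by $O(1)$. Then $\mu$ is exactly the conductance produced by the star--mesh transformation at $v$.

\subsection{Eulerian trails on a ring}

Place \emph{hubs} $0,\dots,m-1$ in order round the ring, with hub $0$ at the origin. Hub $m$ means hub $0$. Join hubs $i$ and $i+1$ by $n_i$ edges, and let $\rho_i$ be the resistance (\ref{law}) of the arc between them. A sequence of such graphs is \emph{regular} if $\max\rho_i\to0$ and $\max|n_i\rho_i-1|\to0$.

Let $0\le h\le m$, and suppose that $n_i$ is odd exactly for $i<h$. An Eulerian trail from hub $0$ to hub $h$ has net flux $w+1$ through the arcs $i<h$ and $w$ through the others, for some even $w$. For $0\le x\le R$, let $J$ be the function on $[0,R]$ equal to $w+1$ on $[0,x]$ and to $w$ elsewhere. Put
\begin{equation}
\Phi(x)=\sum_{w\ \rm even}\int_0^Rdy\,\exp\Big(-\frac12\int_0^RJ^2+\int_0^yJ-\int_y^RJ\Big).\label{Phi}
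\end{equation}
The integrand, divided by $\Phi(x)$, defines a probability law for $(w,y)$. Let $\lambda(x)$ be the probability that $y>x$. Integration over $y$ gives
\begin{equation}
\Phi(0)=\sum_{w\ \rm even}e^{-Rw^2/2}\frac{\sinh Rw}{w},\qquad
\Phi(R)=\sum_{w\ \rm odd}e^{-Rw^2/2}\frac{\sinh Rw}{w}.\label{ends}
\end{equation}

\begin{lemma}\label{best}
Take uniform Eulerian trails from $0$ to $h$ in a regular sequence with $\sum_{i<h}\rho_i\to x$. The law of $w$ converges to its law under (\ref{Phi}). If $0<x<R$, the probability that hub $h$ is first reached from hub $h-1$ tends to $\lambda(x)$. Furthermore
\begin{equation}
\Phi'(x)/\Phi(x)=\lambda(x)-\tfrac12.\label{ode}
\end{equation}
\end{lemma}

\begin{proof}
There are $\prod_i\binom{n_i}{(n_i+J_i)/2}$ orientations of the edges with fluxes $J_i$. For each one we count the reversed trails, which end at $0$, by the BEST theorem \cite{BEST}. Such a trail is specified by its tree of last exits, directed towards $0$, and by an arbitrary ordering of the other exits at every hub. The number of orderings does not depend on the orientation. The tree omits one arc $y$. So $(w,y)$ has weight proportional to
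\[
\frac1{n_y}\prod_i\binom{n_i}{(n_i+J_i)/2}\prod_{i<y}\Big(1+\frac{J_i}{n_i}\Big)\prod_{i>y}\Big(1-\frac{J_i}{n_i}\Big).
\]
Raising $J\ge0$ by two multiplies a binomial coefficient by $(n-J)/(n+J+2)$. This is at most $e^{-2(J+1)/(n+1)}$, and agrees with it to first order in $1/n$. Dominated convergence gives (\ref{Phi}). The first arrival at $h$ is the last exit of the reversed trail, and it uses arc $h-1$ exactly when $y\ge h$.

The derivative in $x$ of the exponent in (\ref{Phi}) is $-w-\frac12+{\rm sgn}(y-x)$. Up to the constant $R/2$, the exponent equals
\begin{align*}
&-\tfrac12\big[w^2x+(w-1)^2(y-x)+(w+1)^2(R-y)\big]&&(y>x),\\
&-\tfrac12\big[w^2y+(w+2)^2(x-y)+(w+1)^2(R-x)\big]&&(y<x).
\end{align*}
Reflect $y$ within its interval. This shows that $w$ is symmetric on $\{y>x\}$ and that $w+1$ is symmetric on $\{y<x\}$. Hence $Ew=\lambda-1$, and (\ref{ode}) follows.
\end{proof}

Now let $m$ be a power of two and put the hubs at the points $i/m$. Let $\mu_i$ be the share of $\int\ell$ carried by arc $i$. We turn a circuit from hub $0$ into a step function $\Gamma$ on $[0,1]$ by lifting it to $\mathbb R$ and dividing the time $\mu_i$ equally among its visits to hub $i$.

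\begin{proposition}\label{limit}
Take uniform Eulerian circuits in a regular sequence of such graphs, with all $n_i$ even or all $n_i$ odd. Then $\Gamma$ converges in law, for the uniform norm, to a continuous process. Its law $Q_\ell^{\rm even}$ or $Q_\ell^{\rm odd}$ depends only on $\ell$ and the parity. Its final value has law $\pi_R$ conditioned on that parity.
\end{proposition}

\begin{proof}
The last assertion is Lemma \ref{best} with $h=0$ or $h=m$. The circuit is shuffled at every hub. For a fixed power of two $m_0$, call its trace on the multiples of $1/m_0$ the $m_0$-skeleton.

\emph{Step 1: the multiplicities.} Pass from $2m'$ hubs to $m'$ hubs, using Lemma \ref{shuffle}(b) with $t=\sqrt{m'}$. Adjacent multiplicities $n,n'$ of order $m'$ are replaced by $k$, where
\[
1/k=(1/n+1/n')\big(1+O(m'^{-1/4})\big).
\]
This fails somewhere with probability $O(m'^2e^{-\sqrt{m'}})$. Both errors are summable over dyadic $m'$. Let $\mathcal A(m_0)$ be the event that each multiplicity of the $m_0$-skeleton is within a factor two of the inverse resistance of its arc. It follows that $\liminf_mP(\mathcal A(m_0))\to1$ as $m_0\to\infty$.

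\emph{Step 2: the law of the skeleton.} Consider one arc of the skeleton, made of small arcs with multiplicities $n_1,\dots,n_q$. The circuit pairs the edges at each interior hub, without forming a closed loop inside the arc. Let $2^kG_q(k)/k!$ be the number of such pairings in which $k$ strands cross the whole arc.

Append a small arc of multiplicity $n$, and suppose that $k$ strands cross afterwards and $k+2i$ crossed before. The old crossing strands and the new edges can be matched in
\[
\frac{(k+2i)!\;n!}{k!\;2^ii!\;2^{(n-k)/2}\,((n-k)/2)!}
\]
ways. This gives $e=(k+2i+n)/2$ pairs. The $a=(n_q-k-2i)/2$ returning strands can be inserted into these pairs in $2^a\Gamma(e+a)/\Gamma(e)$ ways. Hence, with a constant independent of $k$,
\begin{equation}
G_{q+1}(k)\propto\sum_{i\ge0}\frac{G_q(k+2i)}{i!\;\Gamma(\frac{n+k}2+i)\,\Gamma(\frac{n-k}2+1)}.\label{rec}
\end{equation}
For $k\ge2$ the solution is
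\begin{gather*}
G_q(k)\propto\sum_{j\ge0}c_{k,j}\prod_{i=1}^q\gamma_{n_i}(k+2j),\\
c_{k,j}=(-1)^j(k+2j-1)\frac{(k+j-2)!}{j!},\qquad
\gamma_n(k)=\frac1{\Gamma(\frac{n+k}2)\Gamma(\frac{n-k}2+1)}.
\end{gather*}
Indeed, for $q=1$ and $n_1=k+2h$, the sum is $1$ if $h=0$. If $h>0$ it telescopes to zero, because
\[
h(k+2j-1)=j(k+h+j-1)+(h-j)(k+j-1).
\]
For the induction, note that $c_{k+2i,j-i}=c_{k,j}(-j)_i(k+j-1)_i$, with rising factorials. The Chu--Vandermonde identity then gives
\[
\sum_{i=0}^j\frac{c_{k+2i,j-i}}{i!\,\Gamma(\frac{n+k}2+i)\Gamma(\frac{n-k}2+1)}=c_{k,j}\,\gamma_n(k+2j),
\]
which is what (\ref{rec}) requires.

We have $\gamma_n(k+2)/\gamma_n(k)=(n-k)/(n+k)\le e^{-2k/n}$, with equality to first order. So by dominated convergence a multiple of $G_q$ tends to
\[
G^\rho(k)=\sum_jc_{k,j}\,e^{-\rho(k+2j-1)^2/2}\ \ge0,
\]
where $\rho$ is the resistance of the arc. Termwise differentiation gives
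\[
\big(\partial_\rho+\tfrac12(k-1)^2\big)G^\rho(k)=2G^\rho(k+2)\ge0 .
\]
Thus $e^{\rho(k-1)^2/2}G^\rho(k)$ is nonnegative and nondecreasing in $\rho$. It is also analytic and not identically zero, so it is strictly positive.

To complete the circuit we choose a circuit of the skeleton graph and insert the returning strands at its hubs. Each insertion factor is again of the form $2^a\Gamma(e+a)/\Gamma(e)$, where $e+a$ does not depend on the skeleton multiplicities $\mathbf k$. So $\mathbf k$ has probability proportional to $\Psi(\mathbf k)\prod_{\rm arcs}G_q(k_{\rm arc})$, where $\Psi>0$ does not depend on the fine graph. Given $\mathbf k$, the skeleton is a uniform circuit. Only finitely many $\mathbf k$ are allowed by $\mathcal A(m_0)$. Therefore, for large $m_0$, the law of the skeleton given $\mathcal A(m_0)$ has a limit that depends only on $\ell$ and the parity.

\emph{Step 3: tightness.} On $\mathcal A(m_0)$, only $O(m_0)$ of the loops at a skeleton hub $v$ reach another skeleton hub. They are placed uniformly among order $m$ loops. So, outside probability $O(m_0^3\epsilon)+o(1)$, each visit of the skeleton to each $v$ raises $\phi_v$ by at least $\epsilon$.

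Take $m_1\gg m_0$. On $\mathcal A(m_1)$, all hubs $u\in(v,v+1/m_1)$ satisfy $\NN(u,v)\ge cm_1$. For large $m_1$, Lemma \ref{shuffle}(c) shows that with probability close to one the average of $\sup|\phi_u-\phi_v|$ over these $u$ is below $\epsilon/4$ for all $v$. The time parameter of $\Gamma$ is $\sum_u\mu_u\phi_u+O(1/m)$. Hence every visit of the $m_0$-skeleton lasts at least $c\epsilon/m_1$. During such a visit $\Gamma$ moves by at most $2/m_0$. This proves tightness, with continuous limits.

\emph{Step 4: conclusion.} Compare each $\phi_u$ with the visit fraction of the skeleton at the nearest skeleton hub, using Lemma \ref{shuffle}(c). On $\mathcal A(m_0)$, the time parameters of $\Gamma$ and of the step function built from the skeleton differ by $O(m_0^{-1/2})$ in expected supremum norm. By Step 3, the two functions are uniformly close with high probability when $m_0$ is large. By Step 2, all subsequential limits of all regular sequences of one parity coincide.
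\end{proof}

\subsection{The Brownian loop}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We first check that the conditioning event has positive probability. By the Ray--Knight theorem \cite{RY}, the local times on the two half lines, at an inverse local time of the point $0\in\mathbb R$, are independent squared Bessel processes of dimension zero. With positive probability they stay close to $(1-\frac32|x|)_+\,\ell(x)/\sum_{k\in\mathbb Z}(1-\frac32|x+k|)_+$ and vanish before $\pm1$. The periodization of this profile is $\ell$.

Observe $\BM$ mod $1$ at the hubs $i/m$, with local time as the clock. This is a Markov chain that jumps to each neighbor at rate $m/2$. Take a circuit that visits every hub, with multiplicities $n_i$ and with $k_i=(n_{i-1}+n_i)/2$ departures from hub $i$. Its joint density with the local times $\LT_i=\LT(i/m)$, $i\ne0$, is (compare \cite{HKST})
\begin{equation}
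(m/2)^{\sum n_i}\,e^{-m\sum\LT_i}\;\frac{\LT_0^{k_0}}{k_0!}\prod_{i\ne0}\frac{\LT_i^{k_i-1}}{(k_i-1)!}.\label{dens}
\end{equation}
Given the chain, the crossing excursions are independent, and time reversal exchanges the laws for the two directions. The other excursions from hub $i$ form a Poisson process run for local time $\LT_i$ \cite{RY}. So the conditional law of $\LT$ depends only on $(n_i)$ and $(\LT_i)$. The same is true of (\ref{dens}). Consequently, given $\LT$ and $(n_i)$, the trace is a uniform Eulerian circuit.

Sum (\ref{dens}) over circuits of winding number $w$, using the BEST theorem. With $z_i=m\sqrt{\LT_i\LT_{i+1}}$, an arc crossed $n^+$ times to the right and $n^-$ times to the left contributes $(z_i/2)^{n^++n^-}/(n^+!\,n^-!)$. The tree contributes a further factor $n^-$ if $i<y$, and $n^+$ if $i>y$. In terms of modified Bessel functions,
\[
P\big(\BM_\tau=w\,\big|\,(\LT_i)\big)\propto\sum_y\frac{I_w(z_y)}{z_y}\prod_{i<y}I_{w+1}(z_i)\prod_{i>y}I_{w-1}(z_i).
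\]
Now $I_\nu(z)/I_0(z)=\exp(-\nu^2/2z+O(z^{-2}))$. Let $m\to\infty$ through powers of two. By martingale convergence, on $\{\LT>0\}$ the law of $\BM_\tau$ given $\LT$ is $\pi_{R'}$ with $R'=\int dx/\LT$. So under our conditioning it tends to $\pi_R$ as $\epsilon\to0$.

Finally we use the uniform form of L\'evy's crossing theorem \cite{CLPT}. Almost surely, the number of crossings of $[x,x+1/m]$ in either direction, divided by $m$, converges to the local time at $x$, uniformly in $x$ and on bounded time intervals. Choose $m=m(\epsilon)$ large enough. Then, with conditional probability $1-O(\epsilon)$, all $n_i\rho_i$ equal $1+O(\epsilon)$, and the time parameter of $\Gamma$ is within $O(\epsilon)$ of Brownian time divided by $\tau$. Proposition \ref{limit} now gives the limit
\begin{equation}
Q_\ell=\frac{\Phi(0)\,Q_\ell^{\rm even}+\Phi(R)\,Q_\ell^{\rm odd}}{\Phi(0)+\Phi(R)}.\label{mix}
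\end{equation}
\end{proof}

\section{The quenched calculation}

\subsection{General formalism}

From now on the hypotheses of Theorem \ref{main}(ii) hold, and $\ell=Tp$. Divide the ring into $M$ equal \emph{cells}, where $M$ is a power of two chosen so that $\eta=1/(M\sigma)\asymp N^{-0.0001}$. Thus $M\asymp N^{0.5001}$. By (S), the number of sites in a cell $A$ is
\[
|A|=(1+O(\eta))\,Np(A)/M=(1+o(1))\,M\eta^2\ell(A).
\]
Distances between cells are counted in cells. Put
\[
r=\lceil\eta^{-1}\log^2N\rceil,\qquad r'=r\lceil\log N\rceil,\qquad L=\lceil\eta^{-5}\rceil,\qquad\delta=\eta\log^{C_0}N .
\]
A step is \emph{long} if it joins cells more than $r$ apart, and \emph{short} otherwise. Let $\bar\omega(A,B)$ be the infimum of $\omega$ over all pairs of points of the arcs $A$ and $B$. By (U) we can fix $C_0$ so that two things hold for short steps: $\bar\omega/\omega\ge1-\delta$, and $\log\bar\omega$ changes by at most $\delta$ when one end moves to the next cell.

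An event holds \emph{overwhelmingly} if it fails with probability smaller than every power of $N$. All estimates are uniform in the choice of the starting site and of the cells involved.

We work with Hamiltonian paths from a site $x_0$, whose cell is numbered $0$. Each step is marked either \emph{flat}, with weight $\bar\omega$, or \emph{rough}, with weight $\omega-\bar\omega$. Summing over the marks restores the original weight. We require the last step to be flat, and use two ensembles.
\begin{itemize}
\item Under $P'_j$ the path ends in cell $j$ mod $M$.
\item Under $P_j$ there are no long steps, and the lifted path ends in cell $j$ mod $2M$.
\end{itemize}
Given the order of the sites, the marks are independent.

A site other than $x_0$ is \emph{free} if all its steps are flat. A step between two free sites is a \emph{link}. Let $s_{AB}$ be the number of links between $A$ and $B$, in either direction, and $s_{AA}$ the number inside $A$. A \emph{visit} to a cell always means a visit to one of its free sites.

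Cut the path at the visits to some set of cells. For each piece record its interior sites, its marks and the cells of its two ends. This record determines the weight of the piece. So all ways of reassembling the pieces into a path have equal weight. They also have the same lifted end cell mod $2M$, since the parity of the number of crossings of each cell boundary is unchanged. In particular, \emph{the path is shuffled at every cell} in both ensembles.

\begin{lemma}\label{rare}
In both ensembles, overwhelmingly, every cell $A$ meets only $O(\delta|A|)$ steps that are not short links. Under $P_j$, overwhelmingly, the first free site comes within $\log N$ steps of $x_0$, and consecutive free sites are at most $\log N$ steps apart. They are therefore at most $r'$ cells apart.
\end{lemma}

\begin{proof}
Under $P'_j$, condition on the last step and sum over the other marks. Suppose that two other steps $x\to x^+$ and $y\to y^+$, in this order, are long and leave the same cell in the same direction. Reverse the portion from $x^+$ to $y$. The new step $x\to y$ stays in one cell, and $x^+\to y^+$ is no longer than the longer of the old steps. So the weight grows by a factor at least $e^{c\log^2N}$. Each image has at most $N^2$ preimages, so overwhelmingly there is no such pair. The same holds for entering steps. Hence each cell meets at most five long steps.

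A step away from $x_0$ is a link if it and its neighbors are flat. Among the short steps that meet $A$, only $O(r)$ have a long neighbor. A short step is rough with probability at most $\delta$, so the Chernoff bound gives the first claim. A run of $k$ steps without a free site contains at least $k/2-1$ rough steps. This has probability at most $2^k\delta^{k/2-1}$, which gives the second claim.
\end{proof}

The basic computation concerns two distinct cells $A,B$ at distance at most $r$, containing $d_A,d_B\ge1$ free sites. Cut the path at these sites. The \emph{environment} $\mathcal E$ consists of the set of these sites and of all the pieces other than links, unordered and unoriented. It includes the initial piece, and the final piece if there is one. Suppose that the remaining pieces of $\mathcal E$ number $\nu_A$ of type $AA$, $\nu_B$ of type $BB$ and $\nu$ of type $AB$. Suppose also that the initial piece ends in $A$; the other case is symmetric.

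If $\NN(A,B)=n$, the visits form $u=\lfloor n/2\rfloor+1$ runs in $A$ and $v=\lceil n/2\rceil$ runs in $B$. Therefore
\[
a:=s_{AA}=d_A-\nu_A-u,\qquad b:=s_{BB}=d_B-\nu_B-v,\qquad s:=s_{AB}=n-\nu .
\]
The lengths of the runs can be chosen in $\binom{d_A-1}{u-1}\binom{d_B-1}{v-1}$ ways. The pieces of $\mathcal E$ can be placed in $(d_A-u)!\,(d_B-v)!\,n!/(a!\,b!\,s!)$ ways. The choices of orientations and of the order of the free sites contribute a constant. So, given $\mathcal E$, the value $n$ has weight proportional to
\begin{equation}
F(n)=\frac{\kappa^n\;n!}{(u-1)!\,(v-1)!\;a!\,b!\,s!},\qquad \kappa=\kappa_{AB}=\frac{\bar\omega(A,B)}{\bar\omega(A,A)}\le1.\label{F}
\end{equation}
Within one ensemble the parity of $n$ is fixed. If the path ends in $A\cup B$, then (\ref{F}) also compares the two possible end cells, with even $n$ corresponding to $A$ and odd $n$ to $B$.

\subsection{The saddle point equation}

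Put $\kappa_{AA}=1$ and $K=\sum_{|B-A|\le r}\kappa_{AB}\asymp1/\eta$. Put $q_{B-A}=\kappa_{AB}/K$ for $|B-A|\le r$, and $q_k=0$ for $|k|>r$. Since $e^{-U}$ has variance one, $\sum_kk^2q_k=(1+o(1))\eta^{-2}$.

\begin{lemma}\label{local}
In both ensembles, overwhelmingly, for all cells with $0<|A-B|\le r$,
\[
s_{AA}=(1+o(1))\,|A|\,q_0,\qquad s_{AB}=(2+o(1))\,|A|\,q_{B-A}+O(N^{0.4}).
\]
In particular, adjacent cells are joined by order $M\eta^3\asymp N^{0.4998}$ links.
\end{lemma}

\begin{proof}
From (\ref{F}),
\[
\frac{F(n+2)}{F(n)}=c_n\,\frac{\kappa^2ab}{(s+1)(s+2)},\qquad 4\le c_n\le4+\frac4n .
\]
The quantity $D=s-2\kappa\sqrt{ab}$ increases with $n$, and $a,b,s\le\sqrt N$. The ratio above is at most $1-cN^{-0.1}$ when $D\ge N^{0.4}/2$. It is at least $1+cN^{-0.1}$ when $D\le-N^{0.4}/2$. Starting from $|D|>N^{0.4}$, we can take $N^{0.11}$ steps towards $D=0$ within the allowed range of $n$. These change $D$ by only $O(N^{0.31})$ and multiply $F$ by at least $\exp(cN^{0.01})$. So overwhelmingly
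\[
s_{AB}=2\kappa_{AB}\sqrt{s_{AA}s_{BB}}+O(N^{0.4}).
\]

By Lemma \ref{rare}, $2s_{AA}+\sum_{0<|B-A|\le r}s_{AB}=2|A|(1+O(\delta))$. With $z_A=(Ks_{AA}/|A|)^{1/2}$ this becomes
\begin{equation}
z_A\,(q*z)_A=1+O(\delta)\quad\text{for every }A,\label{sp}
\end{equation}
which is a local form of Eq.~(\ref{DLM}). It remains to show that $z=1+o(1)$.

Let $z_+$ and $z_-$ be the maximum and minimum of $z$, with the maximum attained at $A$. Equation (\ref{sp}) at the two extremes gives $z_+z_-=1+O(\delta)$ and
\begin{equation}
(q*z)_A-z_-=O(\delta)\,z_- .\label{ext}
\end{equation}
It also gives $z_+^2=O(1/\eta)$. Let $|B-A|\le1/\delta$. Then $q_{k-B}=O(q_{k-A})$ for all $k$, apart from terms of size $e^{-c\log^2N}$ near the cutoff. So (\ref{ext}) holds at $B$ too, and (\ref{sp}) gives $z_B=(1-O(\delta))z_+$. These cells carry a share at least $c\eta/\delta$ of the average $(q*z)_A$. By (\ref{ext}) we obtain $z_+/z_-=1+O(\delta^2/\eta)=1+o(1)$.
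\end{proof}

\subsection{Moving the end of the path}

Put $g(k)=\Gamma(k+1)/\Gamma(k+\frac32)\asymp(k+1)^{-1/2}$. Multiply the weight of each path by $g(s_{CC})$, where $C$ is its end cell. Let $Z_j$ and $Z'_j$ be the resulting partition functions of the two ensembles. Let $\tilde P_j$ be the reweighted version of $P_j$, with expectation $\tilde E_j$. Overwhelming events remain so after reweighting. By Lemma \ref{local} the factor $g$ is nearly constant, so $\tilde P_j$ and $P_j$ differ by $o(1)$ in total variation.

Take $A=j$ and $B=j+1$. Put $\chi=1$ if the path visits $A$ before $B$, and $\chi=-1$ otherwise.

\begin{lemma}\label{worm}
We have $Z'_{j+1}/Z'_j=1+O(N^{-0.49})$ and
\begin{equation}
\log\frac{Z_{j+1}}{Z_j}=\frac12\,\tilde E_j\Big[\frac{\chi}{\NN(A,B)}\Big]+O(N^{-0.7}).\label{step}
\end{equation}
The laws of $\mathcal E$ under $\tilde P_j$ and $\tilde P_{j+1}$ differ by $O(N^{-0.49})$ in total variation. Under both, overwhelmingly, $s_{AB}$ is within $N^{0.27}$ of one and the same function of $\mathcal E$.
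\end{lemma}

Here and below, a zero in the denominator of such an expectation is replaced by one.

\begin{proof}
Call $\mathcal E$ good if it is the environment of some path that satisfies Lemma \ref{local}. The other environments contribute a negligible fraction of each partition function. Fix a good $\mathcal E$, say with $\chi=1$.

The factor $g$ is chosen so that $g(a)/(a!\,b!)$ for even $n$ and $g(b)/(a!\,b!)$ for odd $n$ are values of a single smooth function. Stirling's formula gives
\[
\frac{n!}{(u-1)!(v-1)!}=2^n\sqrt{\frac n{2\pi}}\Big(1-\frac{(-1)^n}{4n}+O(n^{-2})\Big).
\]
Hence the reweighted form of (\ref{F}) is proportional to $\Theta(n)\big(1-(-1)^n/4n+O(n^{-2})\big)$, where
\[
\Theta(n)=\frac{(2\kappa)^n\sqrt n}{\Gamma(n-\nu+1)\,\Gamma(d_A-\nu_A-\frac{n-1}2)\,\Gamma(d_B-\nu_B-\frac n2+1)} .
\]
This function is log-concave. Since $\mathcal E$ is good and $\kappa=1+o(1)$, at its maximum point $n^*$ the numbers $a,b,s$ are all of order $N^{0.4998}$.

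On the range $|n-n^*|\le N^{0.27}$, the second derivative of $\log\Theta$ is of order $-N^{-0.4998}$. For $1\le k\le4$ its $k$th derivative there is $O(N^{-0.22k})$. So the mass outside this range is negligible, and inside it the fourth difference of $\Theta$ is $O(N^{-0.88})\Theta$. Sum $\sum(-1)^n\Theta(n)$ by parts four times. It follows that the even and odd sums of $\Theta$ agree within a factor $1+O(N^{-0.88})$.

In the same range $1/n=1/n^*+O(N^{-0.7})$. So, given $\mathcal E$, the weight of ending in $B$ divided by that of ending in $A$ is
\[
1+\frac{\chi}{2n^*}+O(N^{-0.7}).
\]
By symmetry this also holds when $\chi=-1$. All the claims follow on summing over $\mathcal E$.
\end{proof}

We can now replace tours by the ensembles $P_0$ and $P_M$.

\begin{lemma}\label{tour}
Overwhelmingly the tour has no long step. Take $x_0=y_0$, and add to the sites a second copy $x_0'$ of $x_0$. For this set of sites,
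\[
\frac{P(W\ {\rm odd},\ \text{no long step})}{P(W\ {\rm even},\ \text{no long step})}=(1+o(1))\,\frac{Z_M}{Z_0}.
\]
Given either event in this ratio, the sequence of cells of the tour is within $o(1)$ in total variation of the sequence under $P_M$ or $P_0$ respectively.
\end{lemma}

\begin{proof}
For the first claim use the original sites and an arbitrary $x_0$. Let $Y_j$ be the total weight of all Hamiltonian paths from $x_0$ to cell $j$, with no condition on the last mark. By the proof of Lemma \ref{rare}, at least half of this weight comes from paths with a free site $y$ in cell $j$. If such a path $x_0\dots y^-\,y\,y^+\dots z$ has a rough last step, replace it by $x_0\dots y^-\,z\dots y^+\,y$, with the step $y^-\to z$ flat. This preserves the weight, makes the last step flat, and is at most $N$ to one. So $Y_j\le CN^2Z'_j$, and clearly $Z'_0\le2Y_0$.

Lemma \ref{worm} now gives $Y_j\le CN^2\exp(CN^{-0.49}|j|)\,Y_0$ for $|j|\le M/2$. The total weight of tours is at least $cY_0$, and a step from cell $j$ to $x_0$ has weight at most $Ce^{-c\eta|j|}$. Summing over $|j|>r$ and over $x_0$ proves the first claim.

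Now condition on the absence of long steps and on the parity. The closing step is flat with probability $1-O(\delta)$, and the tour is then a marked path from $x_0$ to $x_0'$. Exchange $x_0'$ with any of the $d_0$ free sites of cell $0$, itself included. This produces, exactly once and with the same weight, each path of $P_0$ or $P_M$ in which $x_0'$ is free. That site is free with probability $1-O(\delta)$. Overwhelmingly, $d_0$ and $g(s_{00})$ are within factors $1+o(1)$ of constants that do not depend on the parity. Both remaining claims follow.
\end{proof}

\subsection{Crossing numbers}

For an interval $I$ of $|I|$ cells, let $X(I)$ be the number of times that the sequence of visits enters $I$ on one side and leaves on the other.

\begin{lemma}\label{cross}
Under $P_j$, overwhelmingly:

(a) $X(I)\rho(I)=1+o(1)$ whenever $L/4\le|I|\le MN^{-0.04}$;

(b) $\NN(A,B)=(1+o(1))\,M\ell(A)/|A-B|$ whenever $L/2\le|A-B|\le3L$.
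\end{lemma}

\begin{proof}
\emph{Elimination.} Take the trace on all the cells outside $I$ and on at most $L^2$ cells of $I$. Keep only the edges that end in $I$ or pass through it. Merge their outer ends into a left and a right terminal. We may also declare two cells of $I$ to be terminals. Give each terminal the value $0$ or $1$. Let $\mathcal C$ be the effective conductance, that is, the minimum of $\sum_{\rm edges}(\psi_x-\psi_y)^2$ over all extensions $\psi$ of these values. It suffices to consider $0\le\psi\le1$.

Remove the nonterminal cells one by one in a fixed order. An exact star--mesh transformation would preserve $\mathcal C$. By Lemma \ref{shuffle}(b) with $t=\log^2N$, the number of edges created between two vertices differs from its star--mesh value $\mu$ by $O(L^{-4}\mu+L^4t)$. There are $O(L^4)$ pairs of vertices, so one removal changes $\mathcal C$ by $O(L^{-4}\mathcal C+L^8t)$. There are at most $L^2$ removals, and $L^{10}t\le N^{0.01}$. So the final number of edges between terminals of different values is overwhelmingly
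\begin{equation}
(1+o(1))\,\mathcal C+O(N^{0.01}).\label{elim}
\end{equation}

\emph{The first scale.} Let $L/4\le|I|\le L^2$ and retain all cells. For an upper bound take $\psi$ linear across $I$. By Lemma \ref{local}, the squared spans of the links add up to $(1+o(1))|A|\eta^{-2}=(1+o(1))M\ell$ per cell. By Lemma \ref{rare}, the other edges add only $O(\delta|A|r'^2)=o(M)$ per cell. So $\mathcal C\le(1+o(1))M\ell/|I|$.

For a lower bound keep only the links. Those of span $k$ form $k$ chains between the terminals. Each chain consists of at most $|I|/k+2$ bundles in series, and each bundle has $(2+o(1))|A|q_k+O(N^{0.4})$ links. Different chains share no edge, so the sum of their conductances is a lower bound for $\mathcal C$. This sum is $(1+o(1))M\ell/|I|$. Now (\ref{elim}) gives (a) for these intervals.

\emph{Larger scales.} Suppose that (a) holds up to length $L^i$, where $i\ge2$, and let $L^i<|I|\le L^{i+1}$. Split $I$ into $L$ nearly equal gaps separated by blocks of $r'$ cells, and retain only the blocks. No edge jumps over a block, and adjacent blocks are joined by $X({\rm gap})$ edges. Shorting each block gives
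\[
1/\mathcal C\ge\sum1/X({\rm gap})=(1+o(1))\rho(I).
\]
For the reverse bound use Thomson's principle \cite{LP}. Spread a unit flow equally over the edges that cross each gap. Inside each block, reroute it along links between adjacent cells. Each block adds energy $O(r'/M\eta^3)=o(L/M)$, which is negligible compared with the resistance of a gap. So $\mathcal C\rho(I)=1+o(1)$. Since $\mathcal C\ge cN^{0.04}$, Eq.~(\ref{elim}) gives (a). The number of scales is bounded.

\emph{Two cells.} For (b), let $I$ have length $L^2$ and be centered at $A$, and make $A$ and $B$ terminals. Piecewise linear test functions bound the conductance between $\{A,B\}$ and the outside by $O(M/L^2)$. They bound the conductance between $A$ and all other terminals by $(1+o(1))M\ell/|A-B|$. The latter bound is attained asymptotically: take the optimal flow through the links across the interval between $A$ and $B$, shortened by $r'$ cells at each end, and reroute it to $A$ and $B$ as above. Finally, $\NN(A,B)$ differs from the final number of $A$--$B$ edges by at most the number of edges from $A$ to the outside. So (b) follows from (\ref{elim}).
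\end{proof}

\subsection{The shape of the tour}

Fix a power of two $m\asymp N^{0.05}$. Choose as hubs any set of cells that contains cell $0$ and the end cell, with consecutive distances between $M/4m$ and $4M/m$. Surround each hub by a \emph{block} of at most $4L$ cells, extending at least $r'$ cells on either side of it.

\begin{lemma}\label{skip}
Under $P_j$, with probability $1-o(1)$, the trace on the hubs starts at hub $0$ and moves only between adjacent hubs. Its multiplicities satisfy $\max|n_i\rho_i-1|=o(1)$. All pieces obtained by cutting at the hubs have lifted diameter $O(1/m)$. If the end cell is not cell $0$, then the end hub and its block are first reached from the same side.
\end{lemma}

\begin{proof}
Start with the trace on all cells of the blocks. Its edges join equal or adjacent blocks. Call an edge \emph{essential} if it joins different blocks, and call the initial piece essential too. By Lemma \ref{cross}(a), adjacent blocks are joined by $(1+o(1))/\rho_i=O(m)$ edges.

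Remove the cells of each block other than its hub, from the outside inwards. An edge formed by extending an essential one is again called essential. When a cell is removed, it still has order $M\eta^3$ links to a retained neighbor. By Lemma \ref{shuffle}(a), two essential ends are joined there with probability $O(m^2/M\eta^3)$. There are $O(mL)$ removals, and $m^3L/M\eta^3\to0$.

So with probability $1-o(1)$ no two essential ends are ever joined. Each essential edge then extends to an edge between the two hubs concerned, and the initial piece extends to hub $0$. The remaining pieces are loops that do not visit another block. This gives all the claims.
\end{proof}

Apart from the last one, these properties depend only on the pieces. Given the pieces, all reassemblies have equal weight. The number of ways to insert the loops into a trace depends only on its multiplicities. So, conditionally, the trace is a uniform Eulerian trail in a regular graph, and Section II applies to it.

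Take $j=0$ or $j=M$, with equally spaced hubs. By Proposition \ref{limit}, the step function $\Gamma$ of the trace converges in law to $Q_\ell^{\rm even}$ or $Q_\ell^{\rm odd}$. It remains to compare its time parameter with the number of steps of the path.

By Lemma \ref{rare}, the fraction of steps made so far is $\sum_A(|A|/N)\phi_A+o(1)$. We may ignore the cells within distance $M/m$ of cell $0$. For any other cell $A$ that is not a hub, let $v(A)$ be the farther of the two hubs enclosing it. Apply Lemma \ref{skip} with the nearer hub replaced by $A$. This shows that $\NN(A,v(A))\ge cm$ with probability $1-o(1)$, uniformly in $A$. By Lemma \ref{shuffle}(c), $\phi_A$ is then within $o(1)$ of the visit fraction of the trace at $v(A)$, in expected supremum norm.

The cells with $v(A)=i$ contain a fraction $(1+o(1))\mu_i$ of the sites, except for $O(1)$ values of $i$. So the two time parameters differ by $o(1)$, uniformly and in probability. At corresponding times the path and $\Gamma$ differ by $O(1/m)$. With Lemma \ref{tour} we obtain the following result.

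\begin{proposition}\label{cond}
Conditionally on having no long step and on the parity of $W$, the tour $X_N$ converges in law to $Q_\ell^{\rm even}$ or $Q_\ell^{\rm odd}$ accordingly.
\end{proposition}

\section{The parity of the winding number}

By Lemma \ref{tour}, Proposition \ref{cond} and Eq.~(\ref{mix}), the next statement completes the proof of Theorem \ref{main}.

\begin{proposition}
$Z_M/Z_0\to\Phi(R)/\Phi(0)$.
\end{proposition}

\begin{proof}
We sum Eq.~(\ref{step}) over $0\le j<M$. The errors add up to $O(MN^{-0.7})=o(1)$. Lemma \ref{local} is not precise enough to evaluate the individual terms. We shall write them as differences that telescope.

Divide the sum into runs $j_0\le j<j_0+L$. The $O(1)$ runs within distance $3L$ of $0$ or $M$ contribute $O(LN^{-0.49})=o(1)$. For any other run, call the cells $j_0-L,\dots,j_0+2L$ its \emph{window}. Let $\xi$ be the first cell of the window that the path visits. Overwhelmingly, $\xi$ lies within $r'$ of the left or right end of the window.

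Fix $j$ in the run and put $A=j$, $B=j+1$. In the trace on $\{\xi,A,B\}$, let $e_A$, $e_B$ and $e$ be the numbers of $\xi$--$A$, $\xi$--$B$ and $A$--$B$ edges. Put $\Delta=e_Ae_B+e\,e_A+e\,e_B$. Apply Lemma \ref{shuffle}(b) at each of the three cells, for each possible value of $\xi$. Overwhelmingly,
\begin{equation}
\NN(A,B)=\frac{\Delta}{e_A+e_B},\qquad \NN(\xi,A)=\frac{\Delta}{e_B+e},\qquad \NN(\xi,B)=\frac{\Delta}{e_A+e},\label{three}
\end{equation}
each with error $O(N^{0.26})$. By Lemmas \ref{local} and \ref{cross}(b), all three numbers exceed $N^{0.499}$. So (\ref{three}) gives their reciprocals with error $O(N^{-0.7})$.

Condition on $\xi=C$ and on the pieces obtained by cutting at $C$. The event $\xi=C$ depends only on the initial piece. The numbers $e_A,e_B,e$ and the factor $g$ do not depend on the order or the orientations of the loops. The first loop to visit $A\cup B$ is therefore uniform among such loops and fairly oriented. So the conditional mean of $\chi$ is $(e_A-e_B+O(1))/(e_A+e_B)$. Since $e_A+e_B\ge\NN(\xi,A)$, we find
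\begin{align*}
\tilde E_j\Big[\frac\chi{\NN(A,B)}\Big]&=\tilde E_j\Big[\frac{e_A-e_B}{\Delta}\Big]+O(N^{-0.7})\\
&=\tilde E_j\Big[\frac1{\NN(\xi,B)}-\frac1{\NN(\xi,A)}\Big]+O(N^{-0.7}).
\end{align*}

Next, $\xi$, $e_A$, $e_B$ and $e-s_{AB}$ are functions of the environment $\mathcal E$ of the pair $A,B$. Also $\Delta/(e_A+e)=e_B+e\,e_A/(e_A+e)$ is $1$-Lipschitz in $e$. By (\ref{three}) and Lemma \ref{worm}, $1/\NN(\xi,B)$ is overwhelmingly within $O(N^{-0.7})$ of a function of $\mathcal E$ of size $O(N^{-0.499})$. This holds, with the same function, under $\tilde P_j$ and $\tilde P_{j+1}$. By Lemma \ref{worm} again, its two expectations differ by $O(N^{-0.7})$. The sum over the run therefore telescopes:
\begin{equation}
\log\frac{Z_{j_0+L}}{Z_{j_0}}=\frac12\,\tilde E_{j_0+L}\Big[\frac1{\NN(\xi,j_0+L)}\Big]-\frac12\,\tilde E_{j_0}\Big[\frac1{\NN(\xi,j_0)}\Big]+O(LN^{-0.7}).\label{tele}
\end{equation}

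Let $\lambda_{j_0}$ be the probability under $\tilde P_{j_0}$ that $\xi$ is at the left end. By Lemma \ref{worm}, the probability under $\tilde P_{j_0+L}$ differs from it by $O(LN^{-0.49})$. The left end is at distances $L$ and $2L$ from $j_0$ and $j_0+L$, and for the right end these distances are exchanged. So Lemma \ref{cross}(b) turns (\ref{tele}) into
\[
\log\frac{Z_{j_0+L}}{Z_{j_0}}=\Big(\lambda_{j_0}-\frac12+o(1)\Big)\frac{L}{M\ell(j_0/M)} .
\]

Suppose that $j_0/M\to t\in(0,1)$. Apply Lemma \ref{skip} with the window as the block of the end hub $j_0$. Then Lemma \ref{best} gives $\lambda_{j_0}\to\lambda(x)$, where $x=\rho([0,t])$. Summing over the runs, we obtain from bounded convergence and Eq.~(\ref{ode})
\[
\log\frac{Z_M}{Z_0}\longrightarrow\int_0^R\Big(\lambda(x)-\frac12\Big)dx=\log\frac{\Phi(R)}{\Phi(0)}.\qedhere
\]
\end{proof}

\section{Conclusions}

We have found the scaling limit of the site disordered traveling salesman tour on a ring in the window $N\sigma^2\to T$, for potentials satisfying (U) and sites satisfying (S). The saddle point equation of Dean, Lancaster and Majumdar still governs single steps there. It fixes the conductance of an electrical network, and at large scales the tour is a uniform Eulerian circuit of that network. The factor $\sinh(Rw)/w$, which the annealed calculation misses, counts the spanning trees of the oriented network. It comes from the requirement that the tour be a single connected loop, and it selects $W=\pm1$ when $R$ is large.

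The law $\pi_R$ is analytic in $R$, so the change of winding is a crossover rather than a singularity. Our statements about small and large $R$ are made after the limit $N\to\infty$, and we have not treated temperatures outside the window. The two cell formula (\ref{F}) and the elimination estimate do not depend on the dimension. On the two dimensional torus, however, the window $N\sigma^2\asymp1$ leaves only boundedly many sites within reach of a step. The winding law there remains open.

\end{document}
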